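# Almost-Linear-Time Equilibria in SA-MDPs with Subpolynomial Perturbation Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a state-adversarial Markov decision process (SA-MDP), an informed adversary picks each of the agent's observations from a perturbation set. Kaplowitz et al. (2026) showed that history-dependent $\epsilon$-Nash equilibria of these games can be computed. The standard time bound is $(|S||A_1|)^{O(H)}$, where $H$ is the effective horizon. We remove the horizon from the exponent of $|S|$. For a fixed discount factor, accuracy and number of actions, we show how to play an $\epsilon$-Nash equilibrium in time linear in the size of the model and polynomial in the size $k$ of the perturbation sets. This is almost linear whenever $k=|S|^{o(1)}$. The threshold is sharp: under the randomized exponential time hypothesis, allowing $k=|S|^c$ for any $c>0$ forces time $|S|^{\Omega(H)}$, even with two actions and $\ell_\infty$ attacks. The same threshold holds for the number of actions when $k$ is fixed. When both parameters grow, our cost is quasi-polynomial in them, and we prove that simulator-based algorithms cannot avoid this.

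## 1 Introduction

An agent whose observations are under attack can protect itself by checking new reports against old ones. Doing so makes planning expensive, because reports are states and the number of histories grows like $|S|^H$. In this work, we ask when this expense is necessary.

Kaplowitz et al. (2026) reduce an SA-MDP to a constrained zero-sum one-sided partially observable stochastic game (OS-POSG). They then prove that heuristic search value iteration (HSVI) terminates with an $\epsilon$-Nash equilibrium. Their termination argument counts well-separated beliefs, and this count is exponential in the number of states that the agent considers possible. Alternatively, one can truncate the game and solve its sequence form in time $(|S||A_1|)^{O(H)}$. Small perturbation sets do not by themselves improve either bound. Many states may share a report, and stochastic transitions may make every report sequence possible.

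We give an algorithm whose dependence on the model size $\|M\|$ is linear at every horizon. It makes no assumption on the transitions, and it also applies to every constrained zero-sum OS-POSG. Let $m$ be the number of agent actions and $k$ the size of the largest perturbation set. For fixed $\gamma$ and $\epsilon$, we obtain the following bounds.

| Regime | Complexity |
|---|---|
| $m=O(1)$ and $k=\lvert S\rvert^{o(1)}$ | $\lVert M\rVert^{1+o(1)}$ |
| $k=O(1)$ and $m=\lvert S\rvert^{o(1)}$ | $\lVert M\rVert^{1+o(1)}$ |
| $m=2$ and $k\le\lvert S\rvert^{c}$, or $k=2$ and $m\le\lvert S\rvert^{c}$ | $\lvert S\rvert^{\Theta(H)}$ (conditional lower bound) |
| Simulator access, $k\le m+1$ and $m\to\infty$ | $\exp((\log m)^{\Theta(H)})$ calls |

### 1.1 Related Work

Zhang et al. (2020) introduced SA-MDPs, and McMahan et al. (2024) showed that optimal Markovian defense against observation attacks is NP-hard. The closest work to ours is that of Kaplowitz et al. (2026), which builds on the solver of Horák et al. (2023). The sequence-form bound follows from Koller et al. (1996).

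Sparse sampling removes the dependence on $|S|$ in MDPs and in fully observed stochastic games (Kearns et al., 2000, 2002). Becker and Sunberg (2025) apply particle methods to partially observed games. Their guarantee has no direct dependence on $|S|$, but it involves a likelihood-ratio bound and a union bound over a policy space that grows with the observation set. A one-stage version of our problem, prediction from a corrupted input, was treated with local computation algorithms by Mansour et al. (2015) and Feige et al. (2015, 2018). Behnezhad et al. (2023) prove lower bounds for local computation of matchings.

Our algorithm uses several known ideas.

- Cohen and Roghani (2026) sample each iterate of a bipartite matching algorithm from the preceding iterate by rejection, using Bernoulli factories (Keane and O'Brien, 1994). We apply this device to an adversary's strategy and to the posteriors it induces over whole trajectories.
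- Zhang and Jaillet (2025) evaluate first-order iterates only along the realized path of a multistage stochastic program.
- Our first iteration schedule is counterfactual regret minimization against a best response (Zinkevich et al., 2007; Johanson et al., 2012), with multiplicative weights (Arora et al., 2012).
- Our second schedule nests one loop per stage and passes down the beliefs of a random iterate. Compare Lan and Zhou (2017) and Brown et al. (2020).

Our lower bounds use secret sharing as in zero-knowledge proofs, cut-and-choose, and ideas from the refereed games of Feige and Kilian (1997). What is new here is the multistage bound that is polynomial in $k$ or in $m$, together with the matching thresholds.

### 1.2 Background and Notation

Fix an SA-MDP $M=(S,A_1,R,p,\gamma,B)$ and an initial distribution $b^0$. At stage $t$, the adversary, who has seen everything so far, reports $o^t\in B(s^t)\subseteq S$. The agent knows only $h^t=(o^0,a^0,\dots,o^t)$. It picks $a^t\in A_1$ and earns $R(s^t,a^t)$, and then $s^{t+1}\sim p(\cdot\mid s^t,a^t)$. We write $V(\pi_1,\pi_2)$ for the expected discounted return under history-dependent strategies. The game has a value $V^*$ (Kaplowitz et al., 2026, Lemma 2.1).

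We rescale rewards to $[0,1-\gamma]$, so returns lie in $[0,1]$. For $\epsilon\in(0,1)$, put
$$m=\max\{2,|A_1|\},\qquad k=\max\{2,\max_s|B(s)|\},\qquad H=\Big\lceil\frac{\ln(4/\epsilon)}{1-\gamma}\Big\rceil .$$
The size $\|M\|$ counts the entries of $R$, the nonzero entries of $p$, and the elements of the sets $B(s)$.

Let $g^t$ be the complete history before the stage-$t$ report, including $s^t$. A *node* is a pair $x^t=(g^t,o^t)$, and it determines $h^t$. Let $\chi(g)$ be the product of nature's probabilities along $g$. We consider only histories with legal moves and $\chi>0$. Let $u(g^H)\in[0,1]$ be the discounted reward of the first $H$ stages, and let $U(\pi_1,\pi_2)$ be its expectation. Then
$$U\le V\le U+\epsilon/4. \tag{1}$$

Against an adversary strategy $\sigma$ with full support, the agent's posterior over the nodes consistent with $h^t$ is
$$P_\sigma(x^t\mid h^t)\ \propto\ \chi(g^t)\prod_{j\le t}\sigma(o^j\mid g^j). \tag{2}$$
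The agent's own action probabilities cancel, because they are functions of $h^t$.

A *simulator* can return a reward, draw from $b^0$ or $p(\cdot\mid s,a)$, and draw uniformly from $B(s)$. It can also draw from $P_{\rm unif}(\cdot\mid h)$, the posterior against uniformly random reports. A *step* is a simulator call, an arithmetic operation, a draw from a given Bernoulli or uniform distribution, or an elementary operation on a history.

These definitions carry over to a constrained zero-sum OS-POSG. There the players move simultaneously from legal sets $L_1(h)$ and $L_2(s)$. Player 2 sees the whole past, while player 1 sees its own actions and an emitted signal. We then let $o^t$ denote player 2's action, set $B=L_2$, and count signals among nature's draws. The history $h^t$ lists player 1's earlier actions and signals.

In our lower bounds, an algorithm *solves* an SA-MDP if it performs either of two tasks. The first is to estimate $V^*$ within $\epsilon$ with probability at least $0.9$. The second is to sample, given the first report, the first action of an agent strategy that guarantees $V^*-\epsilon$.

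## 2 Theoretical results

Section 2.1 shows that the exponent $H$ is necessary when either $k$ or $m$ may be a power of $|S|$. Section 2.2 proves the main theorem, which removes this exponent below that threshold. Section 2.3 treats norm-bounded attacks, and Section 2.4 lets $k$ and $m$ grow together.

### 2.1 Non-Existence of Fast Solvers for Unrestricted SA-MDPs

We use the randomized exponential time hypothesis (ETH) in the following form: for some $\zeta>0$, no bounded-error algorithm decides 3-SAT with $n$ clauses in time $O(2^{\zeta n})$. This is equivalent to the usual form by the sparsification lemma (Impagliazzo et al., 2001).

An attack is *norm-bounded* with radius $r$ if each state has a reading $z(s)$ in a $d$-dimensional normed space and the perturbation sets are
$$B_r(s)=\{o\in S:\|z(o)-z(s)\|\le r\}.$$

**Theorem 2.1.** *Under randomized ETH there is $\kappa>0$ with the following property. Fix $c\in(0,1]$, a rational $\gamma\in[1/2,1)$ and a sufficiently small $\epsilon$. Neither of the following classes can be solved in expected time $O(|S|^{\kappa cH})$:*

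*(a) SA-MDPs with two actions, $k\le|S|^c$, and $\ell_\infty$-bounded attacks in dimension $d\le c\log_2|S|$, at any given radius in $[1,2)$;*

*(b) SA-MDPs with $k=2$ and $m\le|S|^c$.*

The proof is in Appendix A.2. Part (b) adapts the classical hardness argument for unobserved MDPs (Papadimitriou and Tsitsiklis, 1987). Part (a) needs a different idea, since the adversary cannot write to the state and the agent writes only one bit per stage. We arrange that the adversary can keep a secret from the agent exactly when a given formula is satisfiable.

### 2.2 Epsilon-Equilibria in Time Linear in the Model

We now state the main theorem.

**Theorem 2.2.** *There are an absolute constant $C$ and a randomized algorithm with the following property. For every SA-MDP, initial distribution and $\epsilon\in(0,1)$, there are strategies $\bar\pi_1,\bar\pi_2$ with*
$$\sup_{\pi_1}V(\pi_1,\bar\pi_2)-\inf_{\pi_2}V(\bar\pi_1,\pi_2)\le\epsilon \tag{3}$$
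*whose moves the algorithm samples exactly. The expected number of steps per move is at most*
$$N=\min\Big\{\,k^{\,m^{CH}},\ \ m^{\,(CH^2\epsilon^{-2}\ln k)^H}\Big\}.$$
*On tabular input, a move takes $O(\|M\|N)$ expected arithmetic operations. At $O(\log(2/\delta))$ times this cost, the algorithm estimates $V^*$ within $\epsilon$ with probability at least $1-\delta$. The same statements hold for every constrained zero-sum OS-POSG.*

By (3), the pair is an $\epsilon$-Nash equilibrium against all history-dependent deviations. This guarantee has no failure probability, and the players share no randomness. For fixed $\gamma$ and $\epsilon$, the first bound is polynomial in $k$ when $m$ is fixed, and the second is polynomial in $m$ when $k$ is fixed.

*Proof.* We construct the strategies here and verify their properties in Appendix A.3. The adversary starts from uniform reports and repeatedly moves weight away from reports that help the agent. Its iterates are far too large to store, so we only sample from them.

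**Tilting.** Fix $0<\lambda\le1/(4H)$. Let $\sigma$ be an adversary strategy for the first $H$ stages, and let $\ell$ be a function from nodes to $[0,1]$. The *tilt* of $\sigma$ by $\ell$ is
$$\sigma'(o\mid g)=\sigma(o\mid g)\,\frac{1-\lambda\ell(g,o)}{1-\lambda\bar\ell(g)},\qquad \bar\ell(g)=\sum_o\sigma(o\mid g)\ell(g,o).$$
Tilting preserves full support. Say that $\sigma$ has *cost* $c$ if every $\sigma(\cdot\mid g)$ and every $P_\sigma(\cdot\mid h)$ can be sampled exactly in at most $c$ expected steps.

**Lemma 2.3** (Sampling a tilt). *Suppose that $\sigma$ has cost $c\ge H$. Suppose also that, for every node $x$, a coin of bias $\ell(x)$ can be tossed in at most $c$ expected steps. Then the tilt of $\sigma$ by $\ell$ has cost $O(c)$.*

The hidden constant is absolute, and in particular it does not depend on $k$. The following standard bound shows that the number of tilts needed is only logarithmic in $k$.

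**Lemma 2.4** (Regret). *Let $T=\lceil\lambda^{-2}\ln k\rceil$. If $\sigma^0(\cdot\mid g)$ is uniform and $\sigma^{i+1}$ is the tilt of $\sigma^i$ by $\ell^i$, then every legal report $o$ satisfies*
$$\frac1T\sum_{i<T}\big(\bar\ell^i(g)-\ell^i(g,o)\big)\le2\lambda .$$

We arrange the tilts in two ways. Both use the sample size $n=\lceil16mH^4/\epsilon^2\rceil$.

**Flat schedule.** Set $\lambda=\epsilon/(4m^H)$ and let $\sigma^0$ be uniform.

Against $\sigma^i$, the agent faces an MDP whose states are its histories. To simulate a transition from $(h,a)$, draw a node from $P_{\sigma^i}(\cdot\mid h)$, apply $a$, and draw nature's move and the next report. At the last stage, return $u$ instead of a new history.

Let $\widehat Q(h,a)$ be the average of $n$ independent simulations. Each is scored by $u$ at the last stage. At earlier stages it is scored by a fresh recursive evaluation of $\max_{a'}\widehat Q(h',a')$ at the new history $h'$. Define $\pi^i(\cdot\mid h)$ as the *distribution* of $\arg\max_a\widehat Q(h,a)$, with ties broken in a fixed order. Thus $\pi^i$ is one fixed behavioral strategy.

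Let $q^i(x)$ be the expected value of $u$ when play continues from $x$ under $(\pi^i,\sigma^i)$. We define $\sigma^{i+1}$ as the tilt of $\sigma^i$ by
$$\ell^i(x^t)=q^i(x^t)\prod_{j<t}\pi^i(a^j\mid h^j). \tag{4}$$
To play, each player privately draws one uniform index $i<T$ and follows $\pi^i$ or $\sigma^i$. Put $v=\frac1T\sum_{i<T}U(\pi^i,\sigma^i)$.

**Nested schedule.** Set $\lambda=\epsilon/(4H)$. For $0\le t<H$, every string $\tau=(\tau_0,\dots,\tau_t)$ over $\{0,\dots,T-1\}$ receives a stage-$t$ reporting rule $\sigma^\tau$ and a stage-$t$ action rule $\pi^\tau$.

Let $\Sigma^\tau$ be the adversary strategy that uses the rules of the prefixes of $\tau$ at stages $0,\dots,t$ and is uniform afterwards. The *continuation of $\tau$* appends a fresh uniform index at each later stage and lets both players use the rules of the resulting string.

We define the rules by depth-first traversal of the tree of strings.

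- *On entering $\tau$.* If $\tau_t=0$, let $\sigma^\tau$ be uniform. Otherwise let $\sigma^\tau$ be the tilt of $\sigma^{\tau'}$ by $\ell^{\tau'}$, where $\tau'=(\tau_0,\dots,\tau_t-1)$.
- *On leaving $\tau$.* The continuation of $\tau$ is now defined. Let $q^\tau(x,a)$ be the expected value of $u$ when $a$ is played at the stage-$t$ node $x$ and this continuation follows. Put
$$Q^\tau(h,a)=\mathbb E_{x\sim P_{\Sigma^\tau}(\cdot\mid h)}\,q^\tau(x,a).$$
Estimate each $Q^\tau(h,a)$ from $n$ independent simulated plays, and let $\pi^\tau(\cdot\mid h)$ be the distribution of the empirically best action. Finally put
$$\ell^\tau(x^t)=\sum_a\pi^\tau(a\mid h^t)\,q^\tau(x^t,a).$$

To play, each player keeps a private string, appends a uniform index at every stage, and uses the rule of that string. Let $v$ be the expected value of $u$ under the continuation of the empty string.

**Equilibrium and cost.** Under either schedule, play from stage $H$ onward is arbitrary. By Kuhn's theorem, the private indices can be absorbed into behavioral strategies $\bar\pi_1,\bar\pi_2$. Appendix A.3 establishes three properties.

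1. *Agent's guarantee:* $U(\bar\pi_1,\pi_2)\ge v-\epsilon/2$ for all $\pi_2$.
2. *Adversary's guarantee:* $U(\pi_1,\bar\pi_2)\le v+\epsilon/4$ for all $\pi_1$.
3. *Cost:* the flat and nested schedules meet the first and second bounds in $N$, respectively. On tabular input, a step takes $O(H\|M\|)$ operations.

Properties 1 and 2, together with (1), give (3) and $|V^*-v|\le\epsilon/2$. The number $v$ is the mean of $u$ in a play where both players use the same indices. By Hoeffding's inequality, $O(\epsilon^{-2}\log(2/\delta))$ such plays estimate it within $\epsilon/2$ with probability at least $1-\delta$. Since $1/\epsilon\le e^H$, the extra factors of $H$ and $\epsilon^{-2}$ are absorbed by increasing $C$. ∎

### 2.3 Norm-Bounded Attacks

A ball may contain a constant fraction of all states, so norm-bounded attacks can have very large $k$. For most radii, only the dimension matters.

**Corollary 2.5.** *Consider norm-bounded attacks in dimension $d$, and let $\eta\in(0,1/2]$. After $O(|S|^2)$ distance computations, one can play a pair of strategies at the cost given in Theorem 2.2 with $k$ replaced by $(3+2/\eta)^d$. This pair is a $3\epsilon$-Nash equilibrium for every radius $r>0$ outside a set $E$ with $\int_E dr/r\le3\eta/\epsilon$.*

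The proof is in Appendix A.4. For fixed $m,\gamma,\epsilon,\eta$ and $d=o(\log|S|)$, the total cost is $|S|^{2+o(1)}$. Theorem 2.1(a) shows that this range of dimensions is sharp, because its hard radii fill the interval $[1,2)$.

### 2.4 Why Both Parameters Matter

For fixed $\gamma$ and $\epsilon$ and for $k\le m+1$, Theorem 2.2 uses $\exp(O((\ln m)^{H+1}))$ simulator calls. Since the cost is polynomial in each parameter separately, one might hope for a bound that is polynomial in both. No such bound exists, and the degree $\Theta(H)$ is correct.

**Theorem 2.6.** *There is $\epsilon_0>0$ such that, for all $\gamma\in[1/2,1)$ and $\epsilon\le\epsilon_0$, the following holds for infinitely many $m$. Any algorithm that uses the simulator to solve all SA-MDPs with $m$ actions and $k\le m+1$ makes at least $\exp((\ln m)^{H/20})$ calls in expectation on some instance.*

This result is unconditional. The proof is in Appendix A.5.

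### 2.5 Algorithm

Both players use the schedule with the smaller bound. At each of the first $H$ stages, a player calls the sampler belonging to its private index. That sampler calls the samplers of earlier iterates, and the recursion ends at the simulator. The only computation that reads the whole model is Bayesian filtering against uniformly random reports. No equilibrium belief or value function is ever stored.

## 3 Limitations of the Algorithm

The factor $N$ is doubly exponential in the horizon. Our results are therefore asymptotic in $|S|$. We report no experiments and do not claim to outperform HSVI on existing benchmarks. The strategies are sampling procedures, and their running time is bounded in expectation.

Theorem 2.6 concerns simulator access only. For tabular input, we leave open whether almost linear time is possible whenever $km=|S|^{o(1)}$.

## 4 Conclusions

With a bounded number of actions, history-dependent $\epsilon$-equilibria of SA-MDPs can be played in almost linear time if the perturbation sets have size $|S|^{o(1)}$. Once their size may be a power of $|S|$, the horizon returns to the exponent under ETH. Corresponding thresholds hold for the number of actions and for the dimension of a norm-bounded attack. Reducing the horizon dependence on tabular input is the main remaining problem.

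## Impact Statement

This work is theoretical. It identifies attack models in which a large state space does not by itself obstruct near-optimal defense. The same construction yields near-optimal attacks, although its constants currently prevent practical use for either purpose.

## A Proofs

Symbols introduced within a subsection are local to it.

### A.1 From Signalling Games to SA-MDPs

Both lower bounds use the same embedding. A *signalling game* of length $L$ is a finite process with moves at times $1,\dots,L-1$. Each state belongs to one time and carries a nonempty set of permitted messages. The fully informed adversary sends one of them. The agent sees only the message and then acts. The distribution of the next state depends only on the current state and the agent's action. The state at time $L$ determines a payoff $y\in[-1,1]$.

Given $\theta\in(0,1/2]$, we turn such a game into an SA-MDP.

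1. Add an initial state at time $0$. One action leaves the game and leads, along a chain of states, to payoff $y=\theta$ at time $L$. The other actions enter the game. The added states and the final states permit only a blank message.
2. Make the final states absorbing, with reward $(1-\gamma)(1+y)/2$. All other rewards are $(1-\gamma)/2$.
3. Add each message as an unreachable absorbing state.
4. For a non-message state $s$, let $B(s)$ contain $s$ and its permitted messages. It may also contain other non-message states that have the same permitted set.

**Lemma A.1.** *Suppose that the signalling game has value either at most $0$ or at least $2\theta$, and that $\epsilon\le\theta\gamma^L/20$. Solving the SA-MDP decides which case holds with probability at least $0.9$.*

*Proof.* The return is $1/2+\gamma^Ly/2$. The extra reports in item 4 do not change the value: the adversary need not use them, and the agent can read each one as a fixed permitted message.

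Hence $V^*$ differs between the two cases by at least $\gamma^L\theta/2\ge10\epsilon$. Moreover, leaving is better than entering by at least $10\epsilon$ in the first case, and worse by at least $10\epsilon$ in the second. After a blank first report, a strategy that guarantees $V^*-\epsilon$ therefore makes the inferior choice with probability at most $0.1$. ∎

### A.2 Proof of Theorem 2.1

Let $J=\lfloor H/8\rfloor$ and $\theta=1/(8J^2)$. For $\gamma\ge1/2$ we have $\ln(1/\gamma)\le2(1-\gamma)$, so $\gamma^J=\Omega(\epsilon^{1/4})$. Also $J=\Theta(\log(1/\epsilon))$ for fixed $\gamma$. For small enough $\epsilon$ it follows that
$$\epsilon\le\theta\gamma^{J+2}/20,\qquad H\le9J,\qquad J\ge28/(c\zeta).$$

Take a 3-CNF formula with $n$ clauses, and split the clauses into $J$ groups of nearly equal size. Each group has at most $w=3\lceil n/J\rceil$ variables. Check by enumeration that each group is satisfiable, and reject otherwise.

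**The game for (a).** Represent each variable as the XOR of a first and a second *share*. A message of type $j$ assigns both shares of every variable in group $j$, in such a way that the group is satisfied. A *test* names either all first shares or all second shares of one group, so there are $2J$ tests.

Nature secretly draws a uniform test $\psi$ and uniform values $\omega$ for the shares that it names. At time $j\le J$, the permitted messages are those of type $j$ that agree with $\omega$. This set is nonempty, because $\omega$ fixes at most one share of each variable.

At time $J+1$, nature tosses a hidden fair coin. The only permitted message is $\psi$ on heads, and an independent uniform test on tails. The agent may bet, receiving $-1$ on heads and $+1$ on tails, or abstain and receive $0$.

Suppose that the formula is satisfiable. The adversary fixes a satisfying assignment, draws a uniform sharing of it conditional on agreeing with $\omega$, and reports accordingly. Since $\omega$ is uniform, this sharing is uniform and independent of $\psi$. The agent's whole view is then independent of the coin, and the value is $0$.

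Suppose that the formula is unsatisfiable. Then some share receives different values in two messages. Such a share is named by at least one test, but never by $\psi$. The agent bets exactly when the displayed test names such a share. It never loses, and it wins with probability at least $1/(4J)\ge2\theta$.

**Readings for (a).** Encode messages as vectors in $\{-1,1\}^d$ with $d=2w+O(\log J)$. A header records the type, the test, or a blank, and a body records the shares. Every permitted set consists of all messages with prescribed signs in certain coordinates. Give a non-message state the reading $\pm2$, with the prescribed sign, in those coordinates, and $0$ in the others.

A message is then at $\ell_\infty$ distance $1$ from the state if it is permitted, and at distance $3$ otherwise. Two non-message states at distance less than $2$ have the same reading, and hence the same permitted set. So every radius in $[1,2)$ gives perturbation sets of the form required in Appendix A.1.

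**The game for (b).** Nature secretly draws one of the $P=\binom J2$ pairs of groups uniformly. All messages are blank, and $B(s)=\{s,\text{blank}\}$. At time $j\le J$, the agent's action, a string of $w$ bits, is read as an assignment to group $j$. An assignment that fails the group is replaced by a fixed one that satisfies it.

The state remembers the assignment to the first group of the pair and compares it with the assignment to the second. The payoff is $1/P$ if they agree on their common variables, and $1/P-1$ otherwise.

If the formula is satisfiable, the value is $1/P\ge2\theta$. Otherwise every action sequence fails on some pair, and the value is at most $0$.

**Counting.** Since $J$ is fixed, both SA-MDPs have $O(2^{6n/J})$ states and actions. Add unreachable absorbing states, with isolated readings, until $|S|=2^{\lceil7n/(cJ)\rceil}$. For large $n$, the stated bounds on $k$, $m$ and $d$ now hold.

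Building the instance takes time $|S|^2\,\mathrm{poly}(n)\le2^{\zeta n/2}\,\mathrm{poly}(n)$. A solver with expected time $O(|S|^{\kappa cH})$ takes expected time $O(2^{63\kappa n})$. Stop it after ten times this bound. By Lemma A.1, it decides satisfiability with probability at least $0.8$. For $\kappa=\zeta/100$, this contradicts randomized ETH. ∎

### A.3 Remaining Details for Theorem 2.2

Every call to a sampler uses fresh randomness. Its expected cost is bounded for every argument, and so also conditionally on everything that precedes the call. The expected cost of a random number of calls is therefore at most this bound times their expected number.

**Proof of Lemma 2.3.** We use two tests.

- *Test A at $x$.* With probability $1-\lambda$, pass. Otherwise toss the coin of bias $\ell(x)$ and pass if it shows $0$. The passing probability is $1-\lambda\ell(x)$.
- *Test B at $g$.* Draw an integer $K\ge0$ with $\Pr[K=i]=(1-\lambda)\lambda^i$. Then, $K$ times independently, draw $o\sim\sigma(\cdot\mid g)$ and toss the coin of bias $\ell(g,o)$. Pass if all these coins show $1$. The passing probability is
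$$\sum_{i\ge0}(1-\lambda)\lambda^i\bar\ell(g)^i=\frac{1-\lambda}{1-\lambda\bar\ell(g)}.$$

To sample $\sigma'(\cdot\mid g)$, draw $o\sim\sigma(\cdot\mid g)$ until Test A passes at $(g,o)$. The output has the required distribution, and the expected number of trials is at most $4/3$.

To sample $P_{\sigma'}(\cdot\mid h^t)$, draw $x^t\sim P_\sigma(\cdot\mid h^t)$. For every $j\le t$, run Test A at $x^j$ and Test B at $g^j$. Accept if all tests pass, and repeat otherwise. Given $x^t$, the acceptance probability is
$$(1-\lambda)^{t+1}\prod_{j\le t}\frac{\sigma'(o^j\mid g^j)}{\sigma(o^j\mid g^j)}\ \ge\ (1-\lambda)^{2H}\ \ge\ \frac12 .$$
By (2), an accepted node has distribution $P_{\sigma'}(\cdot\mid h^t)$. In expectation, one trial makes at most
$$1+H\Big(\lambda+\frac{2\lambda}{1-\lambda}\Big)\le2$$
calls to the given samplers and coins, and takes $O(H)$ other steps. The total is $O(c)$. ∎

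**Proof of Lemma 2.4.** Use $-y-y^2\le\ln(1-y)\le-y$ for $y\in[0,1/2]$. This gives
$$\ln k\ \ge\ \ln\frac{\sigma^T(o\mid g)}{\sigma^0(o\mid g)}\ \ge\ \sum_{i<T}\big(\lambda\bar\ell^i(g)-\lambda\ell^i(g,o)-\lambda^2\big).$$
Divide by $\lambda T$ and use $\ln k\le\lambda^2T$. ∎

**Sampling error.** Take at most $m$ averages $Y_a$, each of $n$ independent variables in $[0,1]$. Then
$$\mathbb E\max_a|Y_a-\mathbb EY_a|\le\Big(\sum_a\operatorname{Var}Y_a\Big)^{1/2}\le\sqrt{\frac m{4n}}\le\frac{\epsilon}{8H^2}. \tag{5}$$
An action that maximizes estimated values loses at most twice the largest estimation error.

**Flat schedule: agent's guarantee.** Fix $\pi_2$. Telescope the continuation values of $(\pi^i,\sigma^i)$ along a play of $(\pi^i,\pi_2)$. This gives
$$U(\pi^i,\sigma^i)-U(\pi^i,\pi_2)=\sum_{t<H}\mathbb E_{\pi^i,\pi_2}\sum_o\big(\sigma^i(o\mid g^t)-\pi_2(o\mid g^t)\big)q^i(g^t,o).$$
Put $\mu(g^t)=\chi(g^t)\prod_{j<t}\pi_2(o^j\mid g^j)$, which does not depend on $i$. By (4), the right side equals
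$$\sum_{t<H}\sum_{g^t}\mu(g^t)\sum_o\pi_2(o\mid g^t)\big(\bar\ell^i(g^t)-\ell^i(g^t,o)\big).$$
Against a uniformly random agent, $g^t$ has probability at least $m^{-t}\mu(g^t)$. Hence $\sum_{g^t}\mu(g^t)\le m^t$. Averaging over $i$ and applying Lemma 2.4 at every $g^t$ yields
$$v-U(\bar\pi_1,\pi_2)\le2\lambda\sum_{t<H}m^t\le2\lambda m^H=\epsilon/2.$$

**Flat schedule: adversary's guarantee.** Let $Q$ be the optimal action-value function of the agent's MDP against $\sigma^i$. Put
$$e_t=\max_{h^t}\mathbb E\max_a|\widehat Q(h^t,a)-Q(h^t,a)|,\qquad e_H=0.$$
The mean of $\widehat Q(h^t,a)$ is within $e_{t+1}$ of $Q(h^t,a)$. By (5), $e_t\le e_{t+1}+\epsilon/(8H^2)$, and so $e_t\le\epsilon/(8H)$.

At every history, $\pi^i$ thus has expected $Q$-value within $\epsilon/(4H)$ of the maximum. Summing over the stages gives $U(\pi_1,\sigma^i)\le U(\pi^i,\sigma^i)+\epsilon/4$ for every $\pi_1$. Averaging over $i$ proves Property 2.

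**Flat schedule: cost.** Suppose that $\sigma^i$ has cost $c_i\ge H$. We may take $c_0=O(H)$. A draw from $\pi^i$ takes $O((nm)^Hc_i)$ expected steps.

To toss a coin of bias $\ell^i(x^t)$, first draw from $\pi^i(\cdot\mid h^j)$ for every $j<t$. Return $0$ if some draw differs from $a^j$. Otherwise simulate the remaining play from $x^t$ and return $1$ with probability $u$.

By Lemma 2.3, we may take $c_{i+1}=O(H(nm)^Hc_i)$. The logarithm of the final cost is therefore
$$O\big(TH\ln(nm)\big)=O\big(m^{2H}\epsilon^{-2}H\ln(mH/\epsilon)\ln k\big)=m^{O(H)}\ln k,$$
where we used $1/\epsilon\le e^H$.

**Nested schedule: agent's guarantee.** For a string $\rho$ of length $t$, let $W^\rho(g^t)$ be the expected value of $u$ under the continuation of $\rho$ from $g^t$. Then $W^\rho(g^H)=u(g^H)$ and $v=\mathbb EW^{\emptyset}(g^0)$. For $t<H$,
$$W^\rho(g^t)=\frac1T\sum_{i<T}\bar\ell^{\rho i}(g^t),\qquad q^{\rho i}(x^t,a)=\mathbb E\big[W^{\rho i}(g^{t+1})\mid x^t,a\big]. \tag{6}$$

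Let the agent play $\bar\pi_1$, with private indices $\tau$, against any $\pi_2$. The index $\tau_t$ is uniform and independent of $(\tau_{<t},x^t)$. By (6) and Lemma 2.4,
$$\mathbb E\big[W^{\tau_{\le t}}(g^{t+1})\mid\tau_{<t},x^t\big]=\frac1T\sum_{i<T}\ell^{\tau_{<t}i}(x^t)\ \ge\ W^{\tau_{<t}}(g^t)-2\lambda .$$
Taking expectations and summing over $t$ gives $U(\bar\pi_1,\pi_2)\ge v-2\lambda H=v-\epsilon/2$.

**Nested schedule: adversary's guarantee.** Now let the adversary play $\bar\pi_2$, with private indices $\tau$, against any $\pi_1$. Given $(\tau_{\le t},h^t,a^t)$, the node $x^t$ has distribution $P_{\Sigma^{\tau_{\le t}}}(\cdot\mid h^t)$ by (2). Using (5) for the inequality and (6) for the equalities,
$$\begin{aligned}
\mathbb EW^{\tau_{\le t}}(g^{t+1})&=\mathbb EQ^{\tau_{\le t}}(h^t,a^t)\\
&\le\mathbb E\sum_a\pi^{\tau_{\le t}}(a\mid h^t)Q^{\tau_{\le t}}(h^t,a)+\frac\epsilon{4H}\\
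&=\mathbb E\,\ell^{\tau_{\le t}}(x^t)+\frac\epsilon{4H}
=\mathbb EW^{\tau_{<t}}(g^t)+\frac\epsilon{4H}.
\end{aligned}$$
Summing over $t$ proves Property 2.

**Nested schedule: cost.** During the traversal, let $c\ge H$ bound the costs of all the strategies $\Sigma^\tau$, rules $\pi^\tau$ and coins of bias $\ell^\tau$ defined so far. Initially there is only the uniform strategy $\Sigma^\emptyset$.

On entering $\tau$, there are two cases. If $\tau_t=0$, then $\Sigma^\tau$ equals the strategy of the parent string. Otherwise it is the tilt of $\Sigma^{\tau'}$ by $\ell^{\tau'}$, extended by zero to the other stages. In both cases it has cost $O(c)$ by Lemma 2.3.

On leaving $\tau$, a draw from $\pi^\tau$ needs at most $nm$ simulated plays, each costing $O(Hc)$. A coin of bias $\ell^\tau$ needs one such draw and one more play.

There are at most $4T^H$ entries and exits. The final cost is thus $(Hnm)^{O(T^H)}$. Since $T=O(H^2\epsilon^{-2}\ln k)$ and $\ln(Hnm)=O(H\ln m)$, this meets the second bound in $N$.

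**Tabular input.** Only the draw from $P_{\rm unif}(\cdot\mid h)$ needs comment. Fix the agent's actions as in $h$. Against the uniform adversary, the play is a hidden Markov chain whose emissions are the agent's observations.

A forward pass computes, for every stage and state, the total weight of the consistent partial histories that end there. It reads each table entry $O(1)$ times per stage. A backward pass then samples the states and the adversary's moves in reverse order from these weights. Both passes take $O(H\|M\|)$ operations.

This proves Property 3. None of the arguments in this subsection requires the agent to observe $o^t$, or all of $A_1$ to be legal at every history. They therefore also apply to constrained zero-sum OS-POSGs. ∎

### A.4 Proof of Corollary 2.5

Let $V_r$ be the value at radius $r$. It is nonincreasing in $r$ and lies in $[0,1]$.

Greedily choose a maximal set $Z\subseteq S$ whose readings are pairwise more than $\eta r$ apart. Every state can be rounded to an element of $Z$ within distance $\eta r$. Define SA-MDPs $M^+$ and $M^-$ by
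$$B^+(s)=Z\cap B_{(1+\eta)r}(s),\qquad B^-(s)=Z\cap B_r(s).$$
These sets are nonempty. Balls of radius $\eta r/2$ around their elements are disjoint and lie in a ball of radius $(1+3\eta/2)r$. Comparing volumes shows that the sets have size at most $(3+2/\eta)^d$.

The agent rounds each report and plays the strategy of Theorem 2.2 for $M^+$. Rounding maps $B_r(s)$ into $B^+(s)$. The agent therefore guarantees $V^*(M^+)-\epsilon\ge V_{(1+\eta)r}-\epsilon$.

The adversary plays its strategy for $M^-$, which is legal at radius $r$. It concedes at most $V^*(M^-)+\epsilon$. Rounding maps $B_{(1-\eta)r}(s)$ into $B^-(s)$, so $V^*(M^-)\le V_{(1-\eta)r}$.

The left side of (3) is thus at most $2\epsilon+V_{(1-\eta)r}-V_{(1+\eta)r}$. Since $V_r$ is monotone with values in $[0,1]$,
$$\int_0^\infty\big(V_{(1-\eta)r}-V_{(1+\eta)r}\big)\frac{dr}r\le\ln\frac{1+\eta}{1-\eta}\le3\eta .$$
Markov's inequality completes the proof. ∎

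### A.5 Proof of Theorem 2.6

Let $D$ be the largest integer with $\gamma^{3D+4}\ge1280\epsilon$. Since $\ln(1/\gamma)\le2(1-\gamma)$, we have $D\ge H/10$ when $\epsilon_0$ is a small enough absolute constant. For a large integer $w$, put
$$J=w^D,\qquad K=8\lceil\log_2(16Dw)\rceil,\qquad m=2^{2Kw},\qquad X=\{1,\dots,2^{2J+8}\}.$$
We first construct a bit that takes about $2^J$ queries to learn. We then construct a short game whose value reveals it.

**A hidden linear system.** Let $f_0\equiv0$, and let $f_1,\dots,f_J:X\to\{0,1\}$ be uniformly random. For $1\le j\le J$ and $z\in X$, let $\varphi_{j,z,1}$ be the identity, and let $\varphi_{j,z,2},\varphi_{j,z,3},\varphi_{j,z,4}$ be uniformly random permutations of $X$. All these choices are independent.

For $\xi\in X$, the *equation* $(j,z,\xi)$ has head $z$, four tails $\varphi_{j,z,i}(\xi)$, and check bit
$$f_j(z)\oplus\bigoplus_{i=1}^4f_{j-1}(\varphi_{j,z,i}(\xi)).$$
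A *query* $(j,z,i,x)$ returns the tails and the check bit of the unique equation $(j,z,\xi)$ whose $i$th tail is $x$.

**Lemma A.2.** *An algorithm making $Q<2^{J-1}$ queries guesses $f_J(1)$ with probability at most $0.51$.*

*Proof.* We may assume that the algorithm is deterministic. A transcript imposes one condition on the permutations and a separate linear condition on $f$. Given the transcript, the unseen parts of the permutations are therefore uniform, and $f$ is uniform among the solutions of the equations seen.

When a query finds a new equation, call its three unspecified tails *fresh*. They are independent, and each is uniform over at least $|X|-Q$ points. So all fresh tails are distinct, except with probability at most $9Q^2/|X|<0.01$.

Assume that they are distinct. Suppose that the linear forms of some set of seen equations sum to $f_J(1)$, and let $E_j$ be the equations of this set at level $j$. Then $|E_J|\ge1$.

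For $j\ge2$, the tails of $E_j$ consist of $3|E_j|$ distinct fresh points and $|E_j|$ further occurrences. At least $2|E_j|$ points therefore occur an odd number of times. Each must be cancelled by the head of an equation in $E_{j-1}$, so $|E_{j-1}|\ge2|E_j|$. It follows that $|E_1|\ge2^{J-1}>Q$, a contradiction.

Hence $f_J(1)$ is uniform given the transcript. ∎

**A refereed game.** Both players know the linear system. A labelled point $(x,\beta)$ is *right* at layer $j$ if $\beta=f_j(x)$, and *wrong* otherwise. The game maintains three objects:

- a public interval of layers $[l,r]$, initially $[0,J]$;
- a public *claim*, which is a labelled point at layer $r$, initially $(1,0)$;
- a *pool* of $K$ labelled points at layer $l$, hidden from the agent, initially independent uniform points labelled $0$.

Each of $D$ rounds proceeds as follows.

1. Divide $[l,r]$ into $w$ equal subintervals. For each of the $w-1$ interior endpoints, nature draws $K$ pairs of independent uniform points, hidden from the agent.
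2. The adversary secretly labels all these points.
3. Nature opens one uniformly chosen member of each pair, with its label, to the agent.
4. The agent picks a subinterval. If its upper end is interior, the agent also picks a point opened there as the new claim. If its lower end is interior, the unopened points there become the new pool.

After these rounds, $r=l+1$. Let the claim be $(z,\beta)$. Nature secretly draws a uniform $\xi\in X$, and the adversary secretly labels the first three tails of equation $(r,z,\xi)$. The fourth label is set so that the XOR of $\beta$ and the four labels equals the check bit.

Nature now tosses a hidden fair coin. According to its outcome, nature displays either a uniformly chosen labelled tail or a uniformly chosen member of the pool. The agent may bet, receiving $+1$ in the first case and $-1$ in the second, or abstain and receive $0$.

Suppose that $f_J(1)=0$ and the adversary always labels correctly. Then every claim is right, and so is the fourth tail. Given the agent's earlier view, the display is $(x,f_l(x))$ with $x$ uniform, whichever way the coin falls. Betting is therefore worth $0$.

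Suppose that $f_J(1)=1$. In each round, the agent takes as upper end the lowest interior endpoint with a wrong opened point, and makes that point the claim. If there is none, it takes the top subinterval. The claim is then always wrong, and every new pool comes from a layer at which all opened points were right.

Fix a round and an interior endpoint. For any labelling, the probability that all opened points are right while at least $K/8$ unopened points are wrong is at most $2^{-K/8}$. Indeed, this requires at least $K/8$ pairs with exactly one wrong member, and nature must open the right member of each. By a union bound, a random member of the final pool is wrong with probability at most
$$Dw\,2^{-K/8}+\frac18\le\frac3{16}.$$
Since the claim is wrong, a random tail is wrong with probability at least $1/4$. By betting exactly when the displayed point is wrong, the agent earns at least $\frac12(\frac14-\frac3{16})=\frac1{32}$.

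**Implementing secret labels.** In a signalling game the adversary cannot write to the state, so the agent must relay the labels. Let the actions be the strings of $2Kw$ bits. These also suffice to encode the agent's other choices, with unused strings read as a default choice. At the start, nature draws a hidden uniform $\omega\in\{1,2\}$.

Each act of labelling takes two moves, and before each of them nature draws a fresh hidden uniform string $\rho$.

- At move $\omega$, all strings are permitted messages. The labels are read from $a\oplus\rho$, where $a$ is the agent's action.
- At the other move, only the message $\rho$ is permitted. If $a\ne\rho$, the final payoff is replaced by $-1$.

At all remaining moves, the only permitted message is what the refereed game shows the agent. The final display also names $r$ and $z$. States record all of nature's draws and all of the agent's actions so far. This is a signalling game of length $L=3D+4$.

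If $f_J(1)=1$, an agent that echoes every relay message still earns at least $1/32$.

If $f_J(1)=0$, let the adversary send the right labels, padded to $2Kw$ bits and XORed with $\rho$. The relay messages are then independent uniform strings. Up to its first failure to echo, the agent's view is independent of $\omega$. Conditional on such a failure, its payoff is $-1$ with probability at least $1/2$, so it expects at most $0$. If it never fails, its bet is worth $0$ as before.

Lemma A.1 therefore applies with $\theta=1/64$. We let $B(s)$ consist of $s$ and its permitted messages, so that $k\le m+1$.

**Counting calls.** Include in $S$ all syntactically possible records and messages. Then $S$, $b^0$, $p$, $R$ and the sizes $|B(s)|$ do not depend on the linear system. Only the permitted message at the final display does, and one query determines it for any given state.

A posterior call depends on the system only if its history contains a final message $(r,z,x,\beta')$. In that case, the four queries $(r,z,i,x)$ determine which records are consistent with the history. So four queries suffice to answer any simulator call.

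Suppose that a solver makes at most $Q$ calls in expectation on every instance, and stop it after $10Q$ calls. It then finds $f_J(1)$ with probability at least $0.8$, using at most $40Q$ queries. By Lemma A.2, $Q\ge2^{J}/80$. For large $w$ we have $\ln m\le w^{3/2}$, and hence
$$Q\ \ge\ 2^{w^D}/80\ \ge\ \exp\big((\ln m)^{D/2}\big)\ \ge\ \exp\big((\ln m)^{H/20}\big).\qquad∎$$
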